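# Global Convergence and the Complexity of Leadership in Sequential Zero-Sum Linear Quadratic Dynamic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study infinite-horizon zero-sum linear quadratic games in which a leader commits to a state feedback and a follower answers with its best stabilizing feedback. We show that the leader's optimal value is either the Nash value or infinite, and that deciding which is NP-hard, even under the standard $\mathcal H_\infty$ assumptions. The same alternative decides whether sequential natural gradient and quasi-Newton updates converge globally. Both facts come from an integer index of the leader's policy: the updates preserve it, and they reach the equilibrium exactly when it is zero. This corrects the convergence theorems of Bu, Ratliff and Mesbahi. If the follower has one input, or if time is continuous, the alternative is settled by comparing two controllability Gramians. Finally, we add an adaptive lookahead to the quasi-Newton update and prove convergence from every feasible policy, whatever the signature of the value matrix.

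## 1. Introduction

Zero-sum linear quadratic (LQ) games are the two-player counterpart of the linear quadratic regulator (LQR). Their equilibria are described by the stabilizing solution $X_*$ of a generalized algebraic Riccati equation. They underlie $\mathcal H_\infty$ control [BB08] and are a standard test case for multi-agent policy optimization.

Many convergence guarantees for these games concern sequential updates, in which a leader improves its gain and a follower answers with a best response. Lanzon et al. [LFAR08] proved convergence of such a recursion in continuous time, started from zero. Zhang, Yang and Başar [ZYB19] analyzed projected policy gradient methods. Projection-free guarantees, starting from a controller that already meets the $\mathcal H_\infty$ bound, appear in [ZHB21, CBJ24]. In all of these works $X_*\succeq0$. For simultaneous updates see [Con26, Pol26], and for Newton's method on indefinite Riccati equations see [SW24].

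Bu, Ratliff and Mesbahi [BRM19] proposed a more general formulation. They drop the sign condition on $X_*$, ask only that the players jointly stabilize the system, and let either player lead. The initial policy may be any one to which the follower has a stabilizing best response.

Their analysis rests on a principle that is automatic in ordinary zero-sum games: committing first cannot earn more than the equilibrium value. Joint stabilization, however, is a shared constraint. A leader can destabilize a mode and oblige the follower to pay for stabilizing it. This paper determines when the principle holds, how hard it is to tell, and how to reach the equilibrium when it fails.

**Contributions.** Under the standing assumption of [BRM19], we prove the following.

1. **Optimal commitment in zero-sum LQ games is NP-hard.** The leader's value is either the Nash value or $+\infty$ (Theorem 5.1). Distinguishing the two is NP-hard, even for polynomially conditioned games with $Q\succ0$, $X_*\succ0$ and fully actuated players (Theorem 6.3). Deciding whether sequential updates converge globally is therefore coNP-hard.
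2. **The exact domain of convergence.** The updates of [BRM19] converge without breakdown if and only if the initial policy has index zero (Theorem 4.2). For $Q\succ0$, the initialization recommended there works if and only if $X_*\succ0$. Theorems 5.5 and 6.2 of [BRM19] thus fail as stated.
3. **Who should lead.** Convergence is global if the leader has the smaller controllability Gramian. This is also necessary when the follower has one input (Corollary 5.2). In continuous time the Gramians always decide the leader's value (Proposition 8.2), so the hardness is specific to discrete time.
4. **A globally convergent method.** A projection-free quasi-Newton update with lookahead converges from every feasible policy, with no sign condition on $Q$ or $X_*$. The rate is globally linear in a suitable coordinate and eventually quadratic (Theorem 7.2).

The closest hardness results we know concern commitment in finite general-sum stochastic games [LMC+12] and feedback with constrained gains [BT97]. Here the game is zero-sum, both players see the state, and the gains have no prescribed structure or bounds. The delicate role of stability in infinite-horizon LQ games goes back to [Mag76].

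Several of our tools are classical. Lemma 3.3 is a form of the dualization and elimination lemmas [Sch01]. The coordinate in §3.4 is the usual linearization of the Riccati recursion [HSK99]. Counting unstable poles through Gramians is familiar from Hankel-norm approximation [Glo84]. Lookahead has been used to make policy iteration converge in Markov games [WS23].

## 2. Notation and Background

For a symmetric matrix or quadratic form, $n_+$ and $n_-$ count the positive and negative eigenvalues, and $\operatorname{In}$ denotes the inertia. We write $\|\cdot\|$ for the spectral norm and $\oplus$ for a block-diagonal sum. A matrix is *Schur* if its spectral radius is below one.

**Theorem 2.1** (known results).

(a) *LQR [LR95].* Let $x_+=Ax-Bu$ be stabilizable and let $c(x,u)$ be a positive definite form. There are $D\succeq0$, $E\succ0$ and a stabilizing $K$ such that
$$c(x,u)+x_+^\top Dx_+-x^\top Dx=(u-Kx)^\top E(u-Kx).$$

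(b) *Stein inertia theorem [LT85].* Suppose $D=D^\top$ and $M^\top DM-D\succ0$. Then $D$ is invertible, $M$ has no eigenvalue of modulus one, and $M$ has exactly $n_+(D)$ eigenvalues of modulus greater than one.

(c) *Block inertia [CC84].* For symmetric $M,N$ with $M$ invertible,
$$\operatorname{In}\begin{pmatrix}M&C^\top\\C&N\end{pmatrix}=\operatorname{In}(M)+\operatorname{In}(N-CM^{-1}C^\top).$$
If $N=0$ and $C$ has full row rank $r$, the block matrix has $r+n_+(M|_{\ker C})$ positive eigenvalues.

(d) *Heymann's lemma [Hey68].* If $(A,B)$ is controllable and $0\ne b\in\operatorname{im}B$, then $(A-BF,b)$ is controllable for some $F$.

(e) *Motzkin–Straus [MS65].* If a graph has adjacency matrix $\Gamma$ and clique number $\omega$, the maximum of $y^\top\Gamma y$ over probability vectors $y$ is $1-1/\omega$.

We also use the identity $(I+MN)^{-1}M=M(I+NM)^{-1}$ and Finsler's lemma: if a form $q$ is positive semidefinite and $q'$ is positive definite on $\ker q$, then $q+sq'$ is positive definite for small $s>0$.

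## 3. Sequential LQ Games and the Structure of the Leader's Domain

### 3.1 The game and the standing assumption

Consider
$$x_{t+1}=Ax_t-B_1u_t-B_2w_t,\qquad J=\sum_{t\ge0}\big(x_t^\top Qx_t+u_t^\top R_1u_t-w_t^\top R_2w_t\big).$$
Here $x_t\in\mathbb R^n$, $u_t\in\mathbb R^{m_1}$, $w_t\in\mathbb R^{m_2}$, $Q=Q^\top$, $R_1,R_2\succ0$ and $B_1\neq0$. The follower plays $u=Kx$ and minimizes. The leader plays $w=Lx$ and maximizes. When $A-B_1K-B_2L$ is Schur, $f(K,L)$ denotes the mean of $J$ over an initial state with second moment $\Sigma\succ0$.

Put $B=[B_1\ B_2]$, $R=R_1\oplus(-R_2)$, $v=(u,w)$ and $x_+=Ax-Bv$. For symmetric $X$ define
$$q_X(x,u,w)=x^\top Qx+v^\top Rv+x_+^\top Xx_+-x^\top Xx .$$
Its sum along a stable trajectory is $J-x_0^\top Xx_0$. Define also
$$S_X=R+B^\top XB,\qquad E_X=R_1+B_1^\top XB_1,$$
$$O_X=R_2-B_2^\top XB_2+B_2^\top XB_1E_X^{-1}B_1^\top XB_2 .$$
Call $X$ *regular* if $E_X\succ0$ and $O_X\succ0$. Since $-O_X$ is the Schur complement of $E_X$ in $S_X$, regularity gives $n_+(S_X)=m_1$ and $n_-(S_X)=m_2$.

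When $S_X$ is invertible, let
$$F(X)=\begin{pmatrix}\mathsf K(X)\\ \mathsf L(X)\end{pmatrix}=S_X^{-1}B^\top XA,\qquad \mathcal T(X)=Q+A^\top X\big(A-BF(X)\big).$$
Completing the square gives
$$q_X=x^\top(\mathcal T(X)-X)x+(v-F(X)x)^\top S_X(v-F(X)x).\tag{1}$$

**Assumption 1.** There is a regular $X_*$ with $\mathcal T(X_*)=X_*$ such that $A_*=A-BF(X_*)$ is Schur.

This follows from Assumption 1(a1) of [BRM19]. We write $F_*,K_*,L_*,S_*,E_*,O_*$ for the quantities at $X_*$. If also $R_2\succeq B_2^\top X_*B_2$, then (1) shows that $(K_*,L_*)$ is a Nash equilibrium against stabilizing deviations.

A policy $L$ is *feasible*, written $L\in\mathcal F$, if the follower's Riccati equation has a stabilizing solution $X_L$ with $E_{X_L}\succ0$. That is, for some $K_L$ the matrix $A_L=A-B_1K_L-B_2L$ is Schur and
$$q_{X_L}(x,u,Lx)=(u-K_Lx)^\top E_{X_L}(u-K_Lx).\tag{2}$$
These are the initial policies allowed in [BRM19]. Summing (2) shows that $K_L$ is the unique best stabilizing response. The leader's objective is
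$$g(L)=f(K_L,L)=\operatorname{Tr}(X_L\Sigma).$$
By (1), $L_*\in\mathcal F$ and $X_{L_*}=X_*$. We call $g(L_*)$ the *Nash value*.

### 3.2 Subsolutions

A symmetric $X$ is a *subsolution* for $L$ if the form $(x,u)\mapsto q_X(x,u,Lx)$ is positive semidefinite. It is *strict* if the form is positive definite. Both conditions are convex in $X$. When $E_X\succ0$, put
$$\bar q_X(x,w)=\min_u q_X(x,u,w),\qquad x^\top\mathcal T_L(X)x=x^\top Xx+\bar q_X(x,Lx).$$

**Lemma 3.1.**

(a) If $L$ has a strict subsolution and $(A-B_2L,B_1)$ is stabilizable, then $L\in\mathcal F$.

(b) Let $X$ be a subsolution for $L\in\mathcal F$ with $E_X\succ0$. Then $X\preceq\mathcal T_L(X)\preceq X_L$, and $\mathcal T_L(X)$ is a subsolution for $L$.

(c) Let $L\in\mathcal F$ and $\Pi-A_L^\top\Pi A_L=I$. Suppose that $X_L$ is a subsolution for $L'$, and that $q_{X_L}(x,u,L'x)=0$ only if $L'x=Lx$. Then $X_L-s\Pi$ is a strict subsolution for $L'$ for all small $s>0$.

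In particular, every feasible policy has a strict subsolution, and $\mathcal F$ is open.

*Proof.* We use $q_{X+D}=q_X+x_+^\top Dx_+-x^\top Dx$ throughout.

(a) Apply Theorem 2.1(a) to the cost $q_X(x,u,Lx)$. Then $X+D$ satisfies (2).

(b) Let $D=\mathcal T_L(X)-X\succeq0$. Along the closed loop $A_L$, the terms $q_X$ are nonnegative and sum to $x_0^\top(X_L-X)x_0$. The first term is at least $x_0^\top Dx_0$, which gives the upper bound. For $w=Lx$ we have $q_X\ge x^\top Dx$, so $q_{X+D}\ge x_+^\top Dx_+\ge0$.

(c) On the kernel of $q_{X_L}(x,u,L'x)$ we have $L'x=Lx$, hence $u=K_Lx$ by (2). There $x^\top\Pi x-x_+^\top\Pi x_+=|x|^2$, so Finsler's lemma applies.

The last statement follows from (c) with $L'=L$, and from (a), whose hypotheses are open in $L$. ∎

### 3.3 The index of a policy

From now on $D=X-X_*$. With $\tilde v=v-F_*x$, identity (1) at $X_*$ gives
$$q_X=\tilde v^\top S_*\tilde v+x_+^\top Dx_+-x^\top Dx,\qquad x_+=A_*x-B\tilde v.\tag{3}$$
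Let $\hat B_2=B_2-B_1E_*^{-1}B_1^\top X_*B_2$. Block elimination gives
$$G:=BS_*^{-1}B^\top=B_1E_*^{-1}B_1^\top-\hat B_2O_*^{-1}\hat B_2^\top .$$
Define $P$ by
$$P-A_*PA_*^\top=G.\tag{4}$$
Thus $P$ is the follower's controllability Gramian minus the leader's, both weighted by their input costs at equilibrium.

The *index* $\kappa(L)$ is the number of eigenvalues of modulus greater than one of
$$\hat A_L=A_*-\hat B_2(L-L_*).$$

**Lemma 3.2.** Let $X$ be a strict subsolution for $L$. Then $\kappa(L)=n_+(X-X_*)$, and if this number is zero then $L\in\mathcal F$. On $\mathcal F$ the index is locally constant, and
$$\kappa(L)=n_+(X_L-X_*).$$

*Proof.* In (3) take $\tilde w=(L-L_*)x$ and $\tilde u=-E_*^{-1}B_1^\top X_*B_2\tilde w$. Then $x_+=\hat A_Lx$ and $\tilde v^\top S_*\tilde v=-\tilde w^\top O_*\tilde w\le0$. Hence $\hat A_L^\top D\hat A_L-D\succ0$, and Theorem 2.1(b) gives the first claim.

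If $\kappa(L)=0$, the same theorem shows that $\hat A_L$ is Schur. This choice of $u$ then stabilizes $(A-B_2L,B_1)$, and Lemma 3.1(a) applies.

A strict subsolution remains strict for nearby policies, which gives local constancy. For the last formula take $X=X_L-s\Pi$. Subtracting a small positive definite matrix does not change $n_+$. ∎

We next describe all strict subsolutions. Let
$$\mathcal C=\{N=N^\top: N-A_*NA_*^\top\succ0\}.$$
This is an open cone of positive definite matrices. For $N\succ0$,
$$N\in\mathcal C\iff\|N^{-1/2}A_*N^{1/2}\|<1\iff N^{-1}\succ A_*^\top N^{-1}A_* .\tag{5}$$

**Lemma 3.3.**

(a) We have $n_+(q_X)\ge n+m_1$ if and only if $D$ is invertible and $-D^{-1}\in P+\mathcal C$.

(b) The matrix $X$ is a strict subsolution for some feasible policy if and only if the conditions in (a) hold and $E_X\succ0$.

*Proof.* (a) By (3), $q_X$ is the restriction of $M=(-D)\oplus S_*\oplus D$ to the kernel of $C=[A_*\ \ {-B}\ \ {-I}]$. Since $n_+(M)=m_1+\operatorname{rank}D$, the inequality forces $D$ to be invertible. In that case put $N=-D^{-1}-P$. By (4),
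$$-CM^{-1}C^\top=A_*D^{-1}A_*^\top-G-D^{-1}=N-A_*NA_*^\top .$$
The two formulas of Theorem 2.1(c) now give $n_+(q_X)=m_1+n_+(N-A_*NA_*^\top)$.

(b) Necessity is immediate. Conversely, $E_X\succ0$ and (a) give $n_+(\bar q_X)\ge n$. So the $n$-dimensional subspaces on which $\bar q_X$ is positive definite form a nonempty open set. Graphs $\{w=Lx\}$ are dense among $n$-dimensional subspaces. Hence $X$ is a strict subsolution for a nonempty open set of policies.

By Lemma 3.1(a), it remains to show that $(A-B_2L,B_1)$ is stabilizable for a dense set of $L$. Let $\mathcal V$ be the controllable subspace of $(A,B)$. Apply Heymann's lemma on $\mathcal V$ with $0\ne b\in\operatorname{im}B_1$. Feedback through $B_1$ does not change the subspace controllable from $B_1$, so for some $L$ the pair $(A-B_2L,B_1)$ has controllable subspace $\mathcal V$. A minor of the controllability matrix is then a nonzero polynomial in $L$, so the same holds on a dense set. The dynamics on $\mathbb R^n/\mathcal V$ do not depend on the feedback, and they are stable because $A_*$ is Schur. ∎

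### 3.4 A linearizing coordinate

When $I+PD$ is invertible, define the symmetric matrix
$$W(X)=-D(I+PD)^{-1}.$$
Writing $W=W(X)$, we have
$$(I+PD)^{-1}=I+PW,\qquad D=-W(I+PW)^{-1}.\tag{6}$$
By the first identity, $W$ is defined at the limit of any convergent sequence along which it is bounded. If $N=-D^{-1}-P$ is invertible, then $W=N^{-1}$.

**Lemma 3.4.** Let $L\in\mathcal F$.

(a) If $X\preceq X'$ are subsolutions for $L$ and $W(X)$ is defined, then $W(X')$ is defined and $0\preceq W(X')\preceq W(X)$.

(b) The matrix $W_L=W(X_L)$ is defined, and $W_L\succeq A_*^\top W_LA_*\succeq0$.

*Proof.* (a) Suppose first that both subsolutions are strict. So is every point of the segment between them. By Lemma 3.3, $N=-D^{-1}-P$ is defined and positive definite along this segment. Its derivative is $D^{-1}(X'-X)D^{-1}\succeq0$, so $W=N^{-1}$ decreases.

In general, take a strict subsolution $X^0$ and apply this to $(1-s)X+sX^0$ and $(1-s)X'+sX^0$. As $s\downarrow0$, the value of $W$ at the first point converges. Its value at the second is therefore bounded, and we may pass to the limit.

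(b) Part (a) applied to $X^0\preceq X_L$ shows that $W_L$ is defined and positive semidefinite. By Lemma 3.3 and (5), $W\succ A_*^\top WA_*$ at $X_L-s\Pi$. Let $s\downarrow0$. ∎

Consider the $h$-stage cost with terminal weight $X$, as a quadratic function of $(v_0,\dots,v_{h-1})$. If its Hessian is invertible, write its stationary value as $x_0^\top\mathcal T^{(h)}(X)x_0$. Thus $\mathcal T^{(0)}(X)=X$ and $\mathcal T^{(1)}=\mathcal T$. In general $\mathcal T^{(h)}$ agrees with the $h$-fold iterate of $\mathcal T$ wherever that iterate is defined.

**Lemma 3.5.** Suppose $W=W(X)$ is defined, and put $W^{(h)}=(A_*^h)^\top WA_*^h$. Then $\mathcal T^{(h)}(X)$ is defined if and only if $I+PW^{(h)}$ is invertible, and in that case
$$W(\mathcal T^{(h)}(X))=W^{(h)}.$$
In particular, $\mathcal T^{(h)}(X)$ is defined for all large $h$ and tends to $X_*$.

*Proof.* Put $M=A_*^h$. By (1) at $X_*$, the $h$-stage cost is
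$$x_0^\top X_*x_0+\sum_{t<h}\tilde v_t^\top S_*\tilde v_t+x_h^\top Dx_h,\qquad x_h=Mx_0-\sum_{t<h}A_*^{h-1-t}B\tilde v_t .$$
For fixed $x_0$, the change from $v$ to $\tilde v$ is an affine bijection. Let
$$P^{(h)}=\sum_{t<h}A_*^tG(A_*^t)^\top=P-MPM^\top .$$
The Hessian is invertible exactly when $I+P^{(h)}D$ is. Stationarity then gives $x_h=(I+P^{(h)}D)^{-1}Mx_0$ and
$$\mathcal T^{(h)}(X)-X_*=M^\top D(I+P^{(h)}D)^{-1}M.$$
Now $I+P^{(h)}D=(I+MPM^\top W)(I+PD)$, and the first factor has the same determinant as $I+PW^{(h)}$. Substituting,
$$\mathcal T^{(h)}(X)-X_*=-M^\top W(I+MPM^\top W)^{-1}M=-W^{(h)}(I+PW^{(h)})^{-1}.$$
The claims follow from (6) and $W^{(h)}\to0$. ∎

## 4. Natural Gradient and Quasi-Newton Updates on $L$

### 4.1 The updates

For $L\in\mathcal F$, the natural gradient of $g$ is $2V_L$, where $V_L=-R_2L-B_2^\top X_LA_L$. Expanding around $(u,w)=(K_Lx,Lx)$ and using (2) gives
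$$\bar q_{X_L}(x,Lx+z)=2z^\top V_Lx-z^\top O_{X_L}z.\tag{7}$$
This is the comparison identity of [BRM19, Lemma 5.3]. If $X_L$ is regular, maximizing over $z$ yields
$$\mathsf L(X_L)=L+O_{X_L}^{-1}V_L,\qquad \mathcal T(X_L)-X_L=V_L^\top O_{X_L}^{-1}V_L.\tag{8}$$
Write $X_j,V_j,O_j,K_j,W_j$ for the quantities at $L_j$. The two algorithms of [BRM19] are
$$L_{j+1}=L_j+M_jV_j,\qquad M_j=I/\lambda_{\max}(O_j)\quad\text{or}\quad M_j=O_j^{-1}.\tag{9}$$
We say that the iteration *breaks down* if it reaches $L_j\notin\mathcal F$ or $O_j\not\succ0$.

### 4.2 Convergence analysis

**Lemma 4.1.** Let $L\in\mathcal F$ and $L'=L+MV_L$, where $M$ is symmetric and $\Theta=2M-MO_{X_L}M\succ0$. Then $\kappa(L')=\kappa(L)$, and $L'\in\mathcal F$ if this index is zero. Whenever $L'\in\mathcal F$,
$$X_{L'}\succeq X_L+V_L^\top\Theta V_L,\qquad W_{L'}\preceq W_L .$$

*Proof.* By (7), $\bar q_{X_L}(x,L'x)=x^\top V_L^\top\Theta V_Lx$. This is nonnegative and vanishes only if $L'x=Lx$. By Lemma 3.1(c), $X_L-s\Pi$ is a strict subsolution for both $L$ and $L'$. Lemma 3.2 gives the first two claims. The inequalities follow from Lemmas 3.1(b) and 3.4. ∎

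**Theorem 4.2.** Let $L_0\in\mathcal F$, and run either iteration in (9).

(a) If $\kappa(L_0)=0$, it never breaks down, $X_j\uparrow X_*$, and $(K_j,L_j)\to(K_*,L_*)$.

(b) If $\kappa(L_0)>0$, it either breaks down or stays outside a neighborhood of $L_*$ forever.

(c) The feasible policies of index zero form the connected component of $L_*$ in $\mathcal F$.

*Proof.* If $O_j\succ0$, both choices satisfy $2M_j-M_jO_jM_j\succeq I/\lambda_{\max}(O_j)$, so Lemma 4.1 applies. Since the index vanishes near $L_*$, this proves (b).

For (a), note that $-w^\top O_Xw=\bar q_X(0,w)$ is nondecreasing in $X$. Index zero means $X_j\preceq X_*$, and hence $O_j\succeq O_*\succ0$. By induction with Lemma 4.1, all iterates are feasible with index zero, and
$$X_0\preceq X_j\preceq X_{j+1}\preceq X_*,\qquad X_{j+1}-X_j\succeq V_j^\top V_j/\lambda_{\max}(O_0).$$
Thus $V_j\to0$, and $X_j$ tends to a regular matrix $X_\infty$. By (8), $\mathcal T(X_\infty)=X_\infty$.

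Since $0\preceq W_j\preceq W_0$, the matrix $W_\infty=W(X_\infty)$ is defined. Lemma 3.5 gives $W_\infty=A_*^\top W_\infty A_*$. Hence $W_\infty=0$ and $X_\infty=X_*$. By (8), $L_j\to L_*$, and then $K_j=E_{X_j}^{-1}B_1^\top X_j(A-B_2L_j)\to K_*$.

For (c), the index is zero on the component of $L_*$ by local constancy. Conversely, Lemma 4.1 applies with $\tau M_j$ for $0<\tau\le1$. So in case (a) the segments between successive iterates lie in $\mathcal F$, and they lead into a ball around $L_*$ contained in $\mathcal F$. ∎

The proof of [BRM19, Lemma 5.4] uses the inequality $X_j\preceq X_*$ without establishing it. By Lemma 3.2, that inequality is exactly the hypothesis of index zero.

**Corollary 4.3.** If $Q\succ0$ and $(A,B_1)$ is stabilizable, then $L_0=0$ is feasible and $\kappa(0)=n_-(X_*)$. The iterations (9) converge from it to $L_*$ without breakdown if and only if $X_*\succ0$.

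*Proof.* The matrix $X=0$ is a strict subsolution for $L=0$. Apply Lemmas 3.1–3.3, the last of which shows that $X_*$ is invertible. ∎

**Example 4.4.** Take $A=6/5$, $B_1=B_2=1$, $Q=19/125$, $R_1=2$ and $R_2=4/3$. Then
$$X_*=-1,\qquad K_*=-\tfrac{12}{25},\qquad L_*=\tfrac{18}{25},\qquad A_*=\tfrac{24}{25}.$$
Both $R_1+X_*$ and $R_2-X_*$ are positive, so this is a stabilizing Nash equilibrium satisfying the assumptions of [BRM19]. Yet $g(0)>0>g(L_*)$. From $L_0=0$, both formulas in (9) give $L_1\approx-1.68$ and then $L_2\approx5.90$. At $L_2$ the follower's Riccati equation has no real solution.

## 5. The Value of Leadership

**Theorem 5.1.** The following are equivalent.

1. Every feasible policy has index zero. Equivalently, the iterations (9) converge to $L_*$ without breakdown from every feasible policy.
2. $\sup_{\mathcal F}g=g(L_*)$.
3. $\sup_{\mathcal F}g<\infty$.
4. There is no invertible $Y\in P+\mathcal C$ with
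$$n_-(Y)\ge1,\qquad E_*-B_1^\top Y^{-1}B_1\succ0.\tag{10}$$

*Proof.* Statement 1 implies 2 because index zero means $X_L\preceq X_*$. Clearly 2 implies 3.

Suppose 4 fails, with $Y=P+N$. The matrices $Y_\tau=P+\tau N$ are positive definite for large $\tau$, so there is a first $\tau_0>1$ at which $Y_\tau$ is singular. On $[1,\tau_0)$ put $X(\tau)=X_*-Y_\tau^{-1}$. This path is increasing, since its derivative is $Y_\tau^{-1}NY_\tau^{-1}$, and it is unbounded. Hence $\operatorname{Tr}(X(\tau)\Sigma)\to\infty$ as $\tau\uparrow\tau_0$.

By (10), $E_{X(\tau)}\succeq E_{X(1)}\succ0$. Lemma 3.3 makes $X(\tau)$ a strict subsolution for some feasible $L(\tau)$. Lemma 3.1(b) gives $g(L(\tau))\ge\operatorname{Tr}(X(\tau)\Sigma)$, so 3 fails.

Finally, suppose 1 fails. Take a strict subsolution $X$ for a feasible policy of positive index. By Lemmas 3.2 and 3.3, $Y=-(X-X_*)^{-1}$ lies in $P+\mathcal C$ and satisfies (10). ∎

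**Corollary 5.2.** Every feasible policy has $\kappa(L)\le n_-(P)$. Hence the statements of Theorem 5.1 hold if $P\succeq0$. When $m_1=1$, they hold if and only if $P\succeq0$.

*Proof.* For a strict subsolution, $\kappa(L)=n_-(P+N)\le n_-(P)$ because $N\succ0$.

Now let $m_1=1$ and $P\not\succeq0$. Some $Y_0\in P+\mathcal C$ is positive semidefinite and singular. The set $P+\mathcal C$ is open, so after a small orthogonal conjugation we may assume that $\ker Y_0$ is not orthogonal to $B_1$. Put $Y=Y_0-sI$. As $s\downarrow0$, the scalar $-B_1^\top Y^{-1}B_1$ tends to $+\infty$. Thus (10) holds for small $s>0$. ∎

## 6. Optimal Commitment Is NP-Hard

We reduce from CLIQUE. The idea is to choose $A_*$ so that every matrix in $\mathcal C$ is close to one of the form $\Delta\oplus\Delta$, with $\Delta$ diagonal. The second inequality in (10) then bounds one copy of $\Delta$ from below, while the first asks for a negative direction in the other copy.

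### 6.1 The construction

Let $\Gamma$ be the adjacency matrix of a graph on $p$ vertices, and let $3\le k\le p$. Put $n=2p$ and
$$\alpha=\frac{k+\frac1{2k}}{k-1},\quad \mu=\frac1{8p},\quad \varepsilon=\frac{\mu}{8p},\quad \eta=\frac{\mu}{48p^2},\quad \rho=1-\frac{\varepsilon\eta}{8p},\quad \delta=\frac{1-\rho}{10p}.$$
For $j=\pm1,\dots,\pm p$ let $z_j=(1+\mathrm i j\eta)/(1-\mathrm i j\eta)$. Let $U$ be the rational orthogonal matrix that rotates the plane of coordinates $(j,p+j)$ by the angle $\arg z_j$, for $j=1,\dots,p$. Define
$$A_*=\rho U,\qquad P=(-\alpha\Gamma)\oplus0,\qquad H=\mu I+(0\oplus\mathbf 1\mathbf 1^\top),$$
$$G=P-A_*PA_*^\top,\qquad \Lambda=(I-\delta G)^{-1}.$$
The game has $B_1=B_2=\Sigma=I$ and
$$A=\Lambda A_*,\quad Q=\delta(I-A_*^\top\Lambda A_*),\quad R_1=H^{-1}-\delta I,\quad R_2=(R_1^{-1}-G\Lambda)^{-1}.$$
These data are rational and computable in polynomial time. The next lemma justifies the notation.

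**Lemma 6.1.** The game satisfies Assumption 1 with $X_*=\delta I$ and $E_*=H^{-1}$. Its matrices $A_*$, $G$ and $P$ are those above. Moreover, $Q\succ L_*^\top R_2L_*$ and $R_2\succ X_*$.

*Proof.* We have $\alpha\le2$, $\|P\|\le2p$ and $\|A_*-I\|\le3p\eta$. Hence $\|G\|\le12p^2\eta=\mu/4$. It follows that $0\prec\Lambda\preceq I/\rho$ and $\|G\Lambda\|\le\mu/2$. Since $\mu I\preceq H\preceq2pI$,
$$\tfrac{3\mu}4I\preceq R_1^{-1}\preceq4pI,\qquad \tfrac\mu4I\preceq R_2^{-1}\preceq5pI,\qquad \delta(1-\rho)I\preceq Q\preceq\delta I.\tag{11}$$
Thus $R_2\succ\delta I$. Together with $R_1+\delta I=H^{-1}$, this makes $X_*=\delta I$ regular.

Put $K_*=\delta R_1^{-1}A_*$ and $L_*=-\delta R_2^{-1}A_*$, and stack them as $F_*$. Then
$$A-BF_*=\Lambda A_*-\delta G\Lambda A_*=A_*,\qquad RF_*=B^\top X_*A_* .$$
Hence $S_*F_*=B^\top X_*A$, so $F_*=F(X_*)$. Also $\mathcal T(X_*)=Q+\delta A_*^\top\Lambda A_*=X_*$.

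Since $BR^{-1}B^\top=G\Lambda$ and $I+\delta G\Lambda=\Lambda$, we get
$$BS_*^{-1}B^\top=G\Lambda(I+\delta G\Lambda)^{-1}=G.$$
So $P$ solves (4). Finally, $L_*^\top R_2L_*\preceq5p\delta^2I=\frac12\delta(1-\rho)I\prec Q$. ∎

**Lemma 6.2.** The cone $\mathcal C$ contains $\Delta\oplus\Delta$ for every diagonal $\Delta\succ0$ of size $p$. Conversely, for every $N\in\mathcal C$ there is such a $\Delta$ with
$$(1-\varepsilon)(\Delta\oplus\Delta)\preceq N\preceq(1+\varepsilon)(\Delta\oplus\Delta).$$

*Proof.* The first claim holds because $\Delta\oplus\Delta$ commutes with $U$.

For the second, let $N^0=N-A_*NA_*^\top\succ0$. Use an orthonormal eigenbasis of $U$ with $U\varphi_j=z_j\varphi_j$ and $\varphi_{-j}=\bar\varphi_j$. In this basis,
$$N_{jl}=\frac{N^0_{jl}}{1-\rho^2z_j\bar z_l}.$$
For $j\ne l$ we have
$$|1-\rho^2z_j\bar z_l|\ge\rho|z_j-z_l|=\frac{2\rho|j-l|\eta}{|1-\mathrm ij\eta|\,|1-\mathrm il\eta|}\ge\rho\eta .$$
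Since $|N^0_{jl}|^2\le N^0_{jj}N^0_{ll}$, it follows that
$$\frac{|N_{jl}|}{\sqrt{N_{jj}N_{ll}}}\le\frac{1-\rho^2}{\rho\eta}\le\frac{4(1-\rho)}\eta=\frac\varepsilon{2p}.$$
After normalization by the diagonal, the off-diagonal part of $N$ therefore has norm at most $\varepsilon$. Because $N$ is real, $N_{jj}=N_{-j,-j}$. So in the original coordinates the diagonal part is $\Delta\oplus\Delta$, with $\Delta_{jj}=N_{jj}$. ∎

### 6.2 The hardness theorem

**Theorem 6.3.** Given a zero-sum LQ game with rational data and its stabilizing Nash equilibrium, it is NP-hard to decide whether $\sup_{\mathcal F}g=+\infty$ or $\sup_{\mathcal F}g=g(L_*)$. This remains true when all of the following hold, for an absolute constant $c$:

- $B_1=B_2=\Sigma=I$;
- $X_*\succ0$, $R_2\succ B_2^\top X_*B_2$ and $Q\succ L_*^\top R_2L_*$;
- the eigenvalues of $Q,R_1,R_2$ lie in $[n^{-c},n^c]$, and $\|A_*\|\le1-n^{-c}$.

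Consequently, deciding whether the iterations (9) converge globally is coNP-hard. Unless $\mathrm P=\mathrm{NP}$, the leader's value cannot be approximated in polynomial time within any finite factor.

*Proof.* The listed properties follow from Lemma 6.1 and (11). For invertible $Y$, apply Theorem 2.1(c) to each diagonal block of $\begin{pmatrix}H^{-1}&I\\I&Y\end{pmatrix}$. This gives
$$H^{-1}-Y^{-1}\succ0\iff\operatorname{In}(Y-H)=\operatorname{In}(Y).$$
By Theorem 5.1, it suffices to show that the graph has a $k$-clique if and only if some invertible $Y\in P+\mathcal C$ satisfies
$$\operatorname{In}(Y-H)=\operatorname{In}(Y),\qquad n_-(Y)\ge1.\tag{12}$$

*Suppose there is a $k$-clique.* Let $\Delta_{jj}=d:=k+\frac1{4k}$ on the clique and $\Delta_{jj}=\tau$ elsewhere. Put $Y=P+\Delta\oplus\Delta$. On the $2k$ coordinates of the clique, $Y$ and $Y-H$ restrict to
$$\big((d+\alpha)I-\alpha\mathbf 1\mathbf 1^\top\big)\oplus dI$$
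and
$$\big((d+\alpha-\mu)I-\alpha\mathbf 1\mathbf 1^\top\big)\oplus\big((d-\mu)I-\mathbf 1\mathbf 1^\top\big).$$
We have $d-\alpha(k-1)=-\frac1{4k}$ and $d-\mu>k$. So both restrictions are invertible with exactly one negative eigenvalue. For large $\tau$ their Schur complements in $Y$ and $Y-H$ are positive definite. Thus (12) holds.

*Suppose (12) holds*, with $Y=P+N$ and $r=n_-(Y)\ge1$. Take $\Delta$ from Lemma 6.2. Then
$$Y\succeq\big((1-\varepsilon)\Delta-\alpha\Gamma\big)\oplus(1-\varepsilon)\Delta .$$
So there is an $r$-dimensional subspace $\mathcal V\subseteq\mathbb R^p$ whose nonzero vectors satisfy
$$(1-\varepsilon)x^\top\Delta x<\alpha x^\top\Gamma x\le2p|x|^2.\tag{13}$$
On $\mathcal V$ we have $2\varepsilon x^\top\Delta x\le8p\varepsilon|x|^2=\mu|x|^2$. Hence $(1+\varepsilon)\Delta-\alpha\Gamma-\mu I$ is negative definite on $\mathcal V$. On the other hand,
$$Y-H\preceq\big((1+\varepsilon)\Delta-\alpha\Gamma-\mu I\big)\oplus\big((1+\varepsilon)\Delta-\mathbf 1\mathbf 1^\top\big).$$
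The first block already has $r$ negative eigenvalues, and $n_-(Y-H)=r$. The second block can therefore have none:
$$(1+\varepsilon)\Delta\succeq\mathbf 1\mathbf 1^\top.\tag{14}$$

Take $x\in\mathcal V$ with $\sum_j|x_j|=1$, and put $y_j=|x_j|$. The entries of $\Gamma$ are nonnegative and $\Delta$ is diagonal. So (13) and (14) give
$$\alpha y^\top\Gamma y\ge\alpha x^\top\Gamma x>(1-\varepsilon)y^\top\Delta y\ge\frac{1-\varepsilon}{1+\varepsilon}\ge1-\frac1{32p^2}.$$
If there were no $k$-clique, Theorem 2.1(e) would give
$$\alpha y^\top\Gamma y\le\alpha\,\frac{k-2}{k-1}=\Big(1-\frac1{(k-1)^2}\Big)\Big(1+\frac1{2k^2}\Big)\le1-\frac1{2k^2}.$$
These two bounds contradict each other because $k\le p$. ∎

## 7. Algorithm: Quasi-Newton Updates with Lookahead

It is hard to tell whether policies of positive index exist, but an algorithm that starts at one can still escape. By Lemma 3.2, it must then give up monotonicity of $X_j$. The method below keeps $W_j$ monotone instead.

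### 7.1 Algorithm

> **Algorithm 1.** Start from any $L_0\in\mathcal F$. For $j=0,1,\dots$:
>
> 1. Obtain the follower's best response $K_j$ and the value matrix $X_j$.
> 2. Find the least $h\ge0$ such that $Z=\mathcal T^{(h)}(X_j)$ is defined and regular and $\mathsf L(Z)$ is feasible.
> 3. Set $L_{j+1}=\mathsf L(Z)$.

Testing feasibility means asking whether the follower's Riccati equation has the required stabilizing solution. The algorithm does not use $X_*$, $P$ or the index. By (8), a step with $h=0$ is the quasi-Newton step in (9).

### 7.2 Convergence analysis

**Lemma 7.1.** Step 2 always terminates, and
$$W_{j+1}\preceq A_*^\top W_jA_*,\qquad \kappa(L_{j+1})\le\kappa(L_j)-\big(m_2-n_+(O_j)\big).$$

*Proof.* By Lemmas 3.4(b) and 3.5, $\mathcal T^{(h)}(X_j)\to X_*$. Regularity is an open condition and $\mathcal F$ is open, so the search terminates.

*The matrix $Z$ satisfies $\mathcal T(Z)\succeq Z$.* We have $W(Z)=(A_*^h)^\top W_jA_*^h$. By Lemma 3.4(b), $W(Z)\succeq A_*^\top W(Z)A_*\succeq0$. Let $\Pi_*-A_*^\top\Pi_*A_*=I$, and put
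$$W^s=W(Z)+s\Pi_*,\qquad Z^s=X_*-W^s(I+PW^s)^{-1}.$$
For small $s>0$, the matrix $Z^s$ is defined and regular. By (5),
$$-(Z^s-X_*)^{-1}-P=(W^s)^{-1}\in\mathcal C.$$
Lemma 3.3(a) gives $n_+(q_{Z^s})\ge n+m_1$. By (1) and regularity, this number equals $m_1+n_+(\mathcal T(Z^s)-Z^s)$. So $\mathcal T(Z^s)\succ Z^s$, and we let $s\downarrow0$.

*Decrease of $W$.* By (1), $Z$ is now a subsolution for $L_{j+1}=\mathsf L(Z)$, and $\mathcal T_{L_{j+1}}(Z)=\mathcal T(Z)$. By Lemma 3.1(b), $\mathcal T(Z)$ is a subsolution for $L_{j+1}$ lying below $X_{j+1}$. Lemmas 3.4 and 3.5 give
$$W_{j+1}\preceq W(\mathcal T(Z))=(A_*^{h+1})^\top W_jA_*^{h+1}\preceq A_*^\top W_jA_* .$$

*Decrease of the index.* For $W=CC^\top$ with $C$ square, put $\iota(W)=n_-(I+C^\top PC)$. This counts the eigenvalues of $PW$ below $-1$, so it does not depend on the choice of $C$.

The function $\iota$ is monotone. Indeed, if $C'C'^\top\preceq CC^\top$, then $C'=C\Omega$ with $\|\Omega\|\le1$, and
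$$I+C'^\top PC'\succeq\Omega^\top(I+C^\top PC)\Omega .$$

Take $C=W_j^{1/2}$. By (6), $X_j-X_*=-C(I+CPC)^{-1}C$. The middle factor preserves $\operatorname{im}C$ and is the identity on $\ker C$. Hence $\kappa(L_j)=\iota(W_j)$.

The two Schur complements of
$$\begin{pmatrix}I+CPC&CB\\B^\top C&S_*\end{pmatrix}$$
are $S_{X_j}$ and $I+CA_*PA_*^\top C$. Counting negative eigenvalues in both ways gives
$$\iota(W_j)+n_-(S_{X_j})=m_2+\iota(A_*^\top W_jA_*).$$
Finally, $n_-(S_{X_j})=n_+(O_j)$, and $\iota(W_{j+1})\le\iota(A_*^\top W_jA_*)$ by monotonicity. ∎

**Theorem 7.2.** Under Assumption 1, Algorithm 1 converges to $(K_*,L_*)$ from every $L_0\in\mathcal F$, and every pair $(K_j,L_j)$ is stabilizing. Moreover:

(a) $0\preceq W_j\preceq(A_*^j)^\top W_0A_*^j$ for all $j$.

(b) The matrix $X_j$ fails to be regular for at most $\kappa(L_0)\le n$ values of $j$.

(c) Whenever $\|P\|\|W_0\|\|A_*^j\|^2\le\frac12$, we have $\kappa(L_j)=0$ and $\|X_j-X_*\|\le2\|W_0\|\|A_*^j\|^2$.

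(d) Once the index is zero, every step has $h=0$. For some constant $c$ and all large $j$,
$$\|X_{j+1}-X_*\|\le c\|X_j-X_*\|^2 .$$

*Proof.* Each $L_j$ is feasible by construction, so each pair is stabilizing. Parts (a) and (b) follow from Lemma 7.1. Part (c) follows from (a), (6) and $\kappa(L_j)=\iota(W_j)$. Its hypothesis holds for large $j$ because $A_*$ is Schur.

At index zero, Theorem 4.2(a) shows that $h=0$ is accepted from then on and that the gains converge.

It remains to prove the quadratic bound. The derivative of $X\mapsto X-\mathcal T_{L_*}(X)$ at $X_*$ is the invertible map $D\mapsto D-A_*^\top DA_*$. So $X_L$ is smooth in $L$ near $L_*$. There $X_L\preceq X_*$, with equality at $L_*$, so its derivative at $L_*$ vanishes. Hence $\|X_L-X_*\|=O(\|L-L_*\|^2)$. Since $L_{j+1}=\mathsf L(X_j)$ and $\mathsf L$ is smooth at $X_*$, the bound follows. ∎

**Remark 7.3.** Lookahead also supplies a feasible initial policy. For large $\tau$, the matrix $(\tau I-X_*)^{-1}$ is small and positive definite, so $P+(\tau I-X_*)^{-1}$ is invertible. The polynomial $\det(I+P(\tau I-X_*))$ therefore has at most $n$ roots. For every other $\tau$, Lemma 3.5 shows that Step 2 terminates when started from $\tau I$.

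## 8. Switching the Leader and Passing to Continuous Time

Suppose that $B_2\ne0$ and $R_2\succ B_2^\top X_*B_2$. Negating the cost and exchanging the players gives another game satisfying Assumption 1. It has the same $A_*$, while $X_*$, $G$ and $P$ change sign. Since $Q$ was an arbitrary symmetric matrix, §§3–5 and §7 apply with the minimizer as leader. Corollary 5.2 then gives the following.

**Corollary 8.1.** Suppose in addition that $m_1=m_2=1$. The iterations (9) converge globally with the maximizer as leader if and only if $P\succeq0$. They converge globally with the minimizer as leader if and only if $P\preceq0$. Both choices work only if $P=0$, and neither works if $P$ is indefinite.

Now consider the differential game $\dot x=Ax-B_1u-B_2w$ with the same running cost and $B_1\ne0$. Put
$$G=BR^{-1}B^\top,\qquad \mathcal R(X)=A^\top X+XA+Q-XGX.$$
Assume that $\mathcal R(X_*)=0$ and that $A_*=A-GX_*$ is Hurwitz. Let $A_*P+PA_*^\top+G=0$, and define $\mathcal F$ and $g$ as before.

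**Proposition 8.2.** For any input dimensions, $\sup_{\mathcal F}g=\operatorname{Tr}(X_*\Sigma)$ if $P\succeq0$, and $\sup_{\mathcal F}g=+\infty$ otherwise.

*Proof.* Use $q_X=x^\top Qx+v^\top Rv+2x^\top X\dot x$. The proof of Lemma 3.1, with integrals in place of sums, gives three facts:

- a strict subsolution and stabilizability imply feasibility;
- every subsolution for a feasible $L$ lies below $X_L$;
- $X_L$ is a limit of strict subsolutions.

Now $\max_w\min_uq_X=x^\top\mathcal R(X)x$ for *every* symmetric $X$, and the maximizer is linear in $x$. With the density argument of Lemma 3.3(b), $X$ is therefore a strict subsolution for some feasible policy if and only if
$$\mathcal R(X)=A_*^\top D+DA_*-DGD\succ0 .$$
This forces $D$ to be invertible. With $N=-D^{-1}-P$, it is equivalent to $A_*N+NA_*^\top\prec0$, which implies $N\succ0$.

If $P\succeq0$, every strict subsolution has $D\prec0$, so $X_L\preceq X_*$ on $\mathcal F$. Otherwise choose such an $N$ small enough that $P+N$ is invertible and has a negative eigenvalue. Along the ray $P+\tau N$ we obtain increasing, unbounded strict subsolutions, as in Theorem 5.1. ∎

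The two settings differ in the condition $E_X\succ0$. In continuous time the follower's curvature is $R_1$, independently of $X$. In discrete time it produces the second inequality in (10), which the reduction of §6 exploits.

## 9. Concluding Remarks

When the players must jointly stabilize the system, finding the Nash equilibrium and finding the best commitment are different problems, even in a zero-sum LQ game. The first is solved by the Riccati equation, and Algorithm 1 reaches its solution by sequential policy updates from any feasible start. The second is NP-hard. The hardness concerns a follower restricted to stabilizing responses, as in [BRM19], and has no bearing on ordinary $\mathcal H_\infty$ synthesis.

We leave open the complexity of the leader's problem for fixed $m_1\ge2$, and the behavior of Algorithm 1 when value matrices are estimated from noisy data.
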